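# Sharp SPO+ Heterogeneity Bounds for Decision-Focused Federated Learning on General Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In decision-focused federated learning, clients with different cost distributions and feasible sets train one predictor for their downstream linear programs. Ziliaskopoulos and Vinel (2026) bounded the gap between two clients' SPO+ losses. Without strong convexity, their bound contains a diameter term that persists as the clients become identical, and their guarantee for federated training inherits it. We prove a bound on expected losses that holds under the same assumptions and is never larger. It vanishes with heterogeneity on all compact convex sets as soon as one client's cost has a density. Suppose that this cost has noise level $\sigma$, costs in $\mathbb R^d$ have norm at most $M$, the shape distance is $\delta$, and the $p$-Wasserstein objective shift is $\eta$. Then the diameter $D$ is replaced by a quantity of order

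$$\min\Big\{D,\ \frac{\delta M}{\sigma}+D\min\Big\{\Big(\frac\eta\sigma\Big)^{1/2},\ d^{\frac{p-1}{4(p+1)}}\Big(\frac\eta\sigma\Big)^{\frac p{p+1}}\Big\}\Big\}.$$

For $d\ge3$, we construct polytopes that attain this order in all parameters at once. The same quantity gives the worst-case heterogeneity penalty of federated empirical risk minimization, and our guarantee extends to covariate shift. We also show that strong convexity does not improve the Lipschitz constant of the mean decision with respect to the feasible set.

## 1 Introduction

Many operational decisions are made in two stages. A model first predicts a cost vector $\hat c$ from covariates, and a solver then minimizes $\hat c^\top w$ over a feasible set $S$. *Decision-focused learning* trains the model for the quality of the resulting decision, often through the convex SPO+ loss of Elmachtoub and Grigas (2022).

When the data belong to several organizations, *federated learning* lets them train a common model without sharing observations. They may, however, face different costs and constraints. Each client therefore needs to know whether the gain from a larger sample outweighs the harm of training on other clients' problems.

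Ziliaskopoulos and Vinel (2026) formalized this question as *decision-focused federated learning* (DFFL). Their main theorem bounds the difference between two clients' SPO+ losses by terms that vanish with heterogeneity, plus $2\|\hat c\|D_{\min}$, where $D_{\min}$ is the smaller diameter of the two feasible sets. They show that this term is needed for deterministic costs near a tie between vertices, and they remove it for strongly convex sets. For polytopes, the resulting excess-risk guarantee has the same order as the bound that every predictor satisfies.

The comparison between local and federated training involves only expected losses, and vertex switching affects an expected loss only through the *mean* optimal decision. We determine how far this mean can move. Our contributions are the following.

- **A heterogeneity bound that vanishes on general feasible sets.** Theorem 1 contains the earlier theorem as the case of deterministic costs. For noisy costs, it replaces the diameter term by the quantity displayed in the abstract. Only one of the two clients needs to be noisy. Proposition 1 also sharpens the deterministic case.

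- **A matching lower bound.** Theorem 2 shows that the new bound is optimal up to a universal constant, including its dependence on the dimension. For small, uniformly bounded objective shifts, the sensitivity has exact order $d^{1/4}D/\sigma$.

- **The role of strong convexity.** Under noise, the dependence on shape distance improves from a square root to linear. We characterize the cost distributions for which a linear bound holds, and show that its best constant is the same for polytopes and strongly convex sets.

- **A sharp federation penalty.** Theorem 3 bounds the excess risk of the federated model and shows that its heterogeneity penalty is attained. It allows different covariate distributions, an extension that Ziliaskopoulos and Vinel left open.

The paper is theoretical. Its results concern SPO+ risk and exact empirical risk minimization (ERM), and its lower bounds are worst cases over instances.

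Section 2 reviews related work. Section 3 presents the heterogeneity bounds, Section 4 treats strongly convex sets, and Section 5 derives the federation guarantee. Section 6 concludes. Proofs are in the Appendix.

## 2 Related Work

**Decision-focused learning.** Elmachtoub and Grigas (2022) introduced SPO+, and Liu and Grigas (2021) proved risk and calibration bounds for it. Hu, Kallus and Mao (2022) obtained fast rates when near-ties are rare. These works consider a single downstream problem.

**Federated learning.** Federated averaging is due to McMahan et al. (2017), and discrepancy-based comparisons of local and global models appear in Mansour et al. (2020). The closest work to ours is Ziliaskopoulos and Vinel (2026), abbreviated ZV below. Its sequel (Ziliaskopoulos, Vinel and Wang, 2026) removes the diameter term by changing the loss. Their surrogate with regularization parameter $\lambda$ has pointwise discrepancy $O(\eta/\lambda+\sqrt{\delta/\lambda}+\delta)$, and its regret bound carries a bias of order $\lambda$. That result needs no noise, but it does not apply to SPO+ itself.

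**Stability of random linear programs.** Several of our ingredients have precedents.

- Noise makes the mean optimizer Lipschitz under translations of the cost and acts as a strongly convex regularizer (Abernethy et al., 2014; Berthet et al., 2020). The mean optimizer is also a generalized Steiner point, which is Lipschitz in the set for smooth densities (Dentcheva, 2000). Lemma 1 is a version of these facts for arbitrary distributions.
- Carlier, Delalande and Mérigot (2024) proved Hölder stability of the pushforward of a bounded density by the gradient of a convex function, with constants exponential in $d$. See also Ford (2026). Our split into small and large displacements, which produces the exponent $p/(p+1)$, follows their argument.
- Smoothed analysis bounds the probability that the optimal vertex of a 0/1 polytope changes (Beier and Vöcking, 2006; Friedlander, 2026).
- The order $d^{1/4}$ also arises for the Gaussian perimeter of convex sets (Ball, 1993; Nazarov, 2003). The random polytope in Lemma 3 is modeled on Nazarov's.

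**Position of this paper.** We keep SPO+ unchanged and allow arbitrary Wasserstein perturbations of the cost. To our knowledge, the dimension dependence in Lemma 2, the matching construction, and the resulting sharp discrepancy and excess-risk bounds are new.

## 3 Heterogeneity between two clients

### 3.1 Notation and background

| Symbol | Meaning |
|---|---|
| $S_i,\ D_i,\ C_i$ | Feasible set, its diameter, and random cost of client $i$ |
| $L_i(\hat c),\ \bar w_i$ | Expected SPO+ loss and mean optimal decision |
| $\delta,\ \eta_p$ | Shape distance and objective shift |
| $\omega,\ \sigma$ | Shift modulus and noise level |
| $M,\ B$ | Norm bounds for costs and predictions |

All norms are Euclidean. For a set $S\subset\mathbb R^d$, let $\xi_S(u)=\max_{w\in S}u^\top w$ and $z_S(c)=\min_{w\in S}c^\top w$. An *oracle* $w_S(c)$ is any Borel selection of a minimizer. The SPO+ loss is

$$\ell_S(\hat c,c)=\xi_S(c-2\hat c)-z_S(c)+2\hat c^\top w_S(c).$$

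**Assumption 1 (Feasible sets).** Every feasible set is nonempty, compact and convex.

**Assumption 2 (Bounded costs).** Every cost has norm at most $M$ almost surely.

Client $i\in\{1,2\}$ has a set $S_i$, with value function $z_i$ and oracle $w_i$, and a random cost $C_i$. In Section 5, these will be the costs conditional on a covariate. Define

$$L_i(\hat c)=\mathbb E\,\ell_{S_i}(\hat c,C_i),\qquad \bar w_i=\mathbb E\,w_i(C_i),\qquad \eta_p=\big(\mathbb E\|C_1-C_2\|^p\big)^{1/p}$$

for $p\in[1,\infty]$, with the essential supremum at $p=\infty$. The coupling of $C_1$ and $C_2$ is arbitrary, so $\eta_p$ may be taken to be their $p$-Wasserstein distance.

The *shape distance* is $\delta=\min_v d_H(S_1,S_2+v)$, where $d_H$ is the Hausdorff distance. Translating a set and its oracle leaves the loss unchanged. We therefore position the sets so that $d_H(S_1,S_2)=\delta$.

For deterministic costs $c_1,c_2$, put $D_{\min}=\min\{D_1,D_2\}$ and

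$$T=\min_{(i,k)\in\{(1,2),(2,1)\}}\Big\{D_i\|c_1-c_2\|+\delta\big(\|c_k-2\hat c\|+\|c_k\|\big)\Big\}.$$

Theorem 1 of ZV states that

$$|\ell_{S_1}(\hat c,c_1)-\ell_{S_2}(\hat c,c_2)|\le T+2\|\hat c\|(\delta+D_{\min}).\tag{1}$$

We reuse the two estimates behind it:

$$\big|\ell_{S_1}(\hat c,c_1)-\ell_{S_2}(\hat c,c_2)-2\hat c^\top\big(w_1(c_1)-w_2(c_2)\big)\big|\le T,\tag{2}$$

$$\|w-w'\|\le\delta+D_{\min}\qquad(w\in S_1,\ w'\in S_2).\tag{3}$$

Estimate (2) holds because $c\mapsto\xi_S(c-2\hat c)-z_S(c)$ is convex with subgradients in $S-S$, and $|\xi_{S_1}(u)-\xi_{S_2}(u)|\le\delta\|u\|$. Estimate (3) is the triangle inequality.

**Definition 1 (Shift modulus and noise level).** The *shift modulus* of a random vector $C$ is

$$\omega(t)=\sup_{\|v\|\le t}\ \sup_{A\text{ Borel}}\big|\mathbb P(C+v\in A)-\mathbb P(C\in A)\big|.$$

We say that $C$ has *noise level* $\sigma\ge0$ if $\sigma\,\omega(t)\le t$ for all $t>0$.

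Every random vector has $\omega\le1$ and noise level $0$. If it has a density, then $\omega(t)\to0$ as $t\to0$, by continuity of translations in $L^1$. The uniform distribution on a box with sides $b_k$ has noise level $(\sum_k b_k^{-2})^{-1/2}$. Adding an independent vector preserves a noise level.

**Example 1 (A noisy triangle).** ZV consider the triangle with vertices $(1,0),(0,1),(1,1)$ and the costs $(1,1+\epsilon)$ and $(1+\epsilon,1)$. The optimal decisions are a diameter apart for every $\epsilon>0$. Add to both costs a vector $N$ uniform on $[0,b]^2$. The decisions now differ only if $|N_1-N_2|\le\epsilon$, so $\|\bar w_1-\bar w_2\|\le2\sqrt2\,\epsilon/b$.

A shift that targets near-ties does more damage. Let $C_1=(1,1)+N$, and obtain $C_2$ by swapping the coordinates when $0<N_2-N_1<h$, where $h\le b$. Then $\eta_1$ has order $h^2/b$, while $\|\bar w_1-\bar w_2\|$ has order $h/b$, or $\sqrt{\eta_1/b}$.

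### 3.2 Bounding expected losses in the general case

The first lemma says that a decision rule with small expected regret has nearly the optimal mean.

**Lemma 1 (From regret to mean decisions).** Let $C$ be a cost with shift modulus $\omega$. Let $W$ be a random point of $S_2$, with any dependence on $C$, and put $\gamma=\mathbb E[C^\top W-z_2(C)]$. For every $t>0$,

$$\|\mathbb EW-\mathbb Ew_1(C)\|\le\Big(D_1+\delta+\frac{2\delta M}{t}\Big)\omega(t)+\frac\gamma t.$$

Suppose that $C$ has noise level $\sigma>0$. Taking $W=w_2(C)$ and $t\to0$ gives

$$\|\mathbb Ew_2(C)-\mathbb Ew_1(C)\|\le2\delta M/\sigma.\tag{4}$$

Taking both sets equal to $S_2$ and optimizing over $t$ gives

$$\|\mathbb EW-\mathbb Ew_2(C)\|\le2\sqrt{D_2\gamma/\sigma}.\tag{5}$$

Thus noise gives mean decisions the quadratic growth that curvature gives individual decisions.

We next bound the regret incurred by optimizing for the other client's cost. Define

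$$\Phi_{p,d}(\epsilon)=\min\Big\{\epsilon^{1/2},\ d^{\frac{p-1}{4(p+1)}}\,\epsilon^{\frac p{p+1}}\Big\},$$

where exponents at $p=\infty$ are read as limits.

**Lemma 2 (Regret under objective shift).** Let $S$ have diameter $D$, and put $\gamma=\mathbb E[C_1^\top w_S(C_2)-z_S(C_1)]$. Then $\gamma\le D\eta_1$. If $C_1$ has noise level $\sigma>0$, then for every $p\in[1,\infty]$,

$$\gamma\le17\,D\sigma\,\Phi_{p,d}(\eta_p/\sigma)^2.$$

The proof rests on a dimension-free comparison. Up to a constant, the regret caused by the *worst* displacement of length $r$ is at most the drop in optimal value caused by an *independent Gaussian* displacement of order $r$ per coordinate.

Together, the lemmas give our main result. Write $\mathbb ET$ for the expectation of $T$ at $(C_1,C_2)$.

**Theorem 1 (Expected SPO+ discrepancy).** For every prediction $\hat c$,

$$|L_1(\hat c)-L_2(\hat c)|\le\mathbb ET+2\|\hat c\|\,\|\bar w_1-\bar w_2\|.$$

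(i) If $\omega$ is the shift modulus of $C_1$, then

$$\|\bar w_1-\bar w_2\|\le\min\Big\{\delta+D_{\min},\ \inf_{t>0}\Big[\Big(D_1+\delta+\frac{2\delta M}t\Big)\omega(t)+\frac{D_2\eta_1}t\Big]\Big\}.$$

(ii) If $C_1$ has noise level $\sigma$, then for every $p\in[1,\infty]$,

$$\|\bar w_1-\bar w_2\|\le\Gamma:=\min\Big\{\delta+D_{\min},\ \frac{2\delta M}\sigma+9D_2\,\Phi_{p,d}\Big(\frac{\eta_p}\sigma\Big)\Big\},\tag{6}$$

where $\Gamma=\delta+D_{\min}$ if $\sigma=0$.

For deterministic costs, the theorem gives (1). For random costs, it is never larger than the expectation of (1). If $C_1$ has a density, the bound in part (i) tends to zero with $\delta$ and $\eta_1$. This holds uniformly over feasible sets of bounded diameter and over the second client's distribution, which may be discrete.

Part (ii) is linear in the shape distance. For $p=1,2,\infty$, its objective term $\Phi_{p,d}(\epsilon)$ equals

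$$\epsilon^{1/2},\qquad\min\{\epsilon^{1/2},d^{1/12}\epsilon^{2/3}\},\qquad\min\{\epsilon^{1/2},d^{1/4}\epsilon\}.$$

Control of higher moments of the shift therefore helps exactly when $\epsilon<d^{-1/2}$.

Bound (1) can also be tightened without noise, because only the component of the prediction orthogonal to the cost is exposed to a jump.

**Proposition 1 (Deterministic costs).** For every $\lambda\in\mathbb R$,

$$|\ell_{S_1}(\hat c,c_1)-\ell_{S_2}(\hat c,c_2)|\le T+2\|\hat c-\lambda c_1\|(\delta+D_{\min})+2|\lambda|\big(\delta\|c_1\|+D_2\|c_1-c_2\|\big).$$

Fix $\hat c$ and $c_1\ne0$. Take the supremum of the left side over $c_2$, sets of diameter at most $D$, and oracles, subject to $\delta+\|c_1-c_2\|\le\epsilon$. As $\epsilon\to0$, this supremum tends to $2D\operatorname{dist}(\hat c,\mathbb Rc_1)$.

The choice $\lambda=0$ recovers (1).

### 3.3 Tightness of the bound

Fix parameters

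$$d\ge3,\quad p\in[1,\infty],\quad B,D,M>0,\quad0\le\delta\le D,\quad0\le\eta\le M,\quad0<\sigma\le\frac M{16\sqrt d}.\tag{7}$$

Call a pair of clients *admissible* if:

- the feasible sets are polytopes of diameter at most $D$ and shape distance at most $\delta$;
- $M/4\le\|C_i\|\le M$ and $\eta_p\le\eta$;
- $C_1$ has noise level $\sigma$.

Define

$$\Gamma^\star=\min\big\{D,\ \delta M/\sigma+D\,\Phi_{p,d}(\eta/\sigma)\big\}.$$

**Theorem 2 (Exact order of the worst-case discrepancy).** There is a universal constant $\kappa>0$ such that, for all parameters in (7),

$$\kappa\,(D\eta+\delta M+B\Gamma^\star)\le\sup_{\text{admissible pairs}}\ \sup_{\|\hat c\|\le B}|L_1(\hat c)-L_2(\hat c)|\le20\,(D\eta+\delta M+B\Gamma^\star).$$

The restriction on $\sigma$ excludes only a constant-factor range. Indeed, some coordinate of any bounded cost has second moment at most $M^2/d$. Chebyshev's inequality then gives $\omega(4M/\sqrt d)\ge1/2$, so $\sigma\le8M/\sqrt d$ always.

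For small objective shifts, the extremal polytope has about $d^{1/4}$ parallel layers, which alternate between two shapes with nearly equal support functions. A displacement of length $r$ moves the optimum to the next layer with probability of order $\sqrt d\,r/\sigma$. Each move advances one fixed coordinate by about $d^{-1/4}D$. The two shapes come from the following lemma.

**Lemma 3 (Two nearly tied polytopes).** For every $n\ge1$, there are polytopes $K_0,K_1$ in the unit ball of $\mathbb R^n$ such that $\psi=\xi_{K_1}-\xi_{K_0}$ has two properties.

(a) If $U$ is uniform on the centered ball of radius $\sqrt n$, then $\mathbb P\big(0\le\psi(U)\le9/\sqrt n\big)\ge1/3$.

(b) There is a Borel map $v$ into the unit sphere with $\psi(u+r\,v(u))\ge\psi(u)+r/2$ for all $u\in\mathbb R^n$ and $r\ge0$.

## 4 The role of strong convexity

A set is *$\rho$-strongly convex* if it is an intersection of closed balls of radius $\rho$. For nonzero costs, its oracle satisfies

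$$\|w_S(c)-w_S(c')\|\le\rho\Big\|\frac c{\|c\|}-\frac{c'}{\|c'\|}\Big\|\le\frac{2\rho\|c-c'\|}{\|c\|}\tag{8}$$

(Polovinkin, 1996; ZV, Lemma 6). For two such sets, Corollary 1 of ZV bounds the effect of feasible-set shift on the decision by $\delta+2\sqrt{\rho\delta}$. Noise removes the square root.

**Corollary 1 (Noise and curvature together).** Suppose that $S_2$ is $\rho$-strongly convex, both costs have norm at least $C_{\min}>0$, and $C_1$ has noise level $\sigma>0$. Then

$$\|\bar w_1-\bar w_2\|\le\frac{2\delta M}\sigma+\min\Big\{\frac{2\rho}{C_{\min}}\,\eta_1,\ \sqrt{\frac{8\rho D_2}{\sigma C_{\min}}}\;\eta_2\Big\}.$$

*Proof.* By (4), it suffices to bound $\|\mathbb Ew_2(C_2)-\mathbb Ew_2(C_1)\|$. The first bound follows from (8). For the second, put $W=w_2(C_2)$. Optimality of $W$ for $C_2$ and (8) give

$$\gamma\le\mathbb E\big[(C_1-C_2)^\top(W-w_2(C_1))\big]\le2\rho\eta_2^2/C_{\min}.$$

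Now apply (5). ∎

Curvature thus makes the objective term linear and dimension-free. For the feasible-set term, it cannot improve the Lipschitz constant.

Fix a cost $C\ne0$. For a family $\mathcal K$ of feasible sets, let $\operatorname{Lip}(\mathcal K)\in[0,\infty]$ be the infimum of the constants $K$ such that

$$\|\mathbb Ew_S(C)-\mathbb Ew_{S'}(C)\|\le K\,d_H(S,S')$$

for all $S,S'\in\mathcal K$ and all oracles.

**Proposition 2 (When feasible-set shift acts linearly).** Let $d\ge2$ and $\rho>0$. The constant $\operatorname{Lip}(\mathcal K)$ is the same for the families of all compact convex sets, all polytopes, and all $\rho$-strongly convex sets. It is finite if and only if $C/\|C\|$ has a density of bounded variation on the unit sphere.

By (2), this condition also characterizes when the expected SPO+ loss is Lipschitz in the feasible set for every prediction. A linear bound therefore requires regularity of the cost even under strong convexity.

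## 5 Federation gain

Client $i\in\{1,\dots,m\}$ has a feasible set $S_i$ and $n_i$ independent samples of $(X_i,C_i)\sim P_i$. Let $\alpha_i=n_i/\sum_kn_k$, and let $\mathcal H$ be a class of predictors with $\|g(x)\|\le B$. Define

$$R_i(g)=\mathbb E\,\ell_{S_i}(g(X_i),C_i),\qquad R_{\rm mix}=\sum_i\alpha_iR_i.$$

Let $\widehat R_i$ and $\widehat R_{\rm mix}$ be the empirical versions, and put

$$\varepsilon_i=\sup_{g\in\mathcal H}|\widehat R_i(g)-R_i(g)|,\qquad\varepsilon_{\rm mix}=\sup_{g\in\mathcal H}|\widehat R_{\rm mix}(g)-R_{\rm mix}(g)|.$$

These deviations can be controlled by Rademacher complexities (Liu and Grigas, 2021). Local ERM for client $j$ has excess risk at most $2\varepsilon_j$. The federated model $\hat g^{\rm fed}$ minimizes $\widehat R_{\rm mix}$ over $\mathcal H$.

Fix a client $j$, and let $\sigma\ge0$ be a noise level of $C_j$ given $X_j=x$ for almost every $x$. For each $i\ne j$, choose any coupling of $P_j$ and $P_i$. Let $\Gamma_{ij}$ be the quantity (6) with this $\sigma$, with $j$ as client 1 and $i$ as client 2. Put

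$$\chi_{ij}=\sup_{g\in\mathcal H}\mathbb E\|g(X_i)-g(X_j)\|.$$

If the covariate distribution is shared, as in ZV, a coupling with $X_i=X_j$ gives $\chi_{ij}=0$.

**Theorem 3 (Federated excess risk).**

(i) For every sample,

$$R_j(\hat g^{\rm fed})-\inf_{g\in\mathcal H}R_j(g)\le2\varepsilon_{\rm mix}+\sum_{i\ne j}\alpha_i\big(12B\,\Gamma_{ij}+4D_i\chi_{ij}\big).$$

(ii) There is a universal $\kappa>0$ with the following property. For all parameters in (7), there are an admissible pair of clients and a class of two constant predictors of norm at most $B$ such that, with probability tending to one as $n_1=n_2\to\infty$,

$$R_1(\hat g^{\rm fed})-\min_{g\in\mathcal H}R_1(g)\ge\kappa B\Gamma^\star.$$

**Remark 1 (When federation helps).** The federated guarantee is better than the local one if

$$\sum_{i\ne j}\alpha_i\big(6B\,\Gamma_{ij}+2D_i\chi_{ij}\big)<\varepsilon_j-\varepsilon_{\rm mix}.$$

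For $\sigma>0$, the left side vanishes with heterogeneity on all feasible sets. By comparison, the penalty obtained from (1) stays of order $BD$ for general sets of diameter $D$. Every predictor in $\mathcal H$ already has excess risk at most $4BD$.

**Remark 2 (Covariate shift).** Suppose that the predictors are uniformly Lipschitz and $\sigma>0$. Take $p=1$ and an optimal coupling for the metric $\|x-x'\|+\|c-c'\|$. Client $i$ then contributes $\alpha_i$ times a term of order

$$\delta_{ij}+\sqrt{W_1(P_i,P_j)}+W_1(P_i,P_j),$$

where $\delta_{ij}$ is the shape distance and $W_1$ is the 1-Wasserstein distance. This supplies the optimal-transport extension proposed in Remark 2 of ZV.

## 6 Conclusions and open questions

We determined, up to universal constants, the worst-case discrepancy between two clients' expected SPO+ losses and the corresponding penalty for federated ERM. The diameter term of ZV is the zero-noise endpoint of this result. With a positive noise level, the penalty is linear in feasible-set shift and follows $\Phi_{p,d}$ in objective shift, on polytopes as on all other compact convex sets.

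Three questions remain. First, our extremal polytopes have exponentially many vertices, and structured families may allow a smaller power of $d$. Second, the objective term may improve when both clients have noise level $\sigma$. Third, Theorem 3(ii) concerns pooled ERM, and the best penalty achievable by personalized methods is not settled here.

## Appendix: Proofs

We use three elementary facts. First, $w_S(c)$ is a supergradient of the concave function $z_S$, so every oracle satisfies

$$z_S(c+v)-z_S(c)=\int_0^1v^\top w_S(c+sv)\,ds.\tag{9}$$

Second, if $\varphi$ takes values in an interval of length $a$, then

$$|\mathbb E\varphi(C+v)-\mathbb E\varphi(C)|\le a\,\omega(\|v\|).\tag{10}$$

Third, $f=z_2-z_1$ satisfies $|f(c)|\le\delta\|c\|$. Under a maximal coupling, copies of $C+v$ and $C$ differ with probability at most $\omega(\|v\|)$. Hence

$$|\mathbb Ef(C+v)-\mathbb Ef(C)|\le\delta\,(2M+\|v\|)\,\omega(\|v\|).\tag{11}$$

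### Proof of Lemma 1

Fix a unit vector $u$. Since $W\in S_2$, we have $z_2(C-tu)\le(C-tu)^\top W$. Take expectations, and then apply (11), (9) and (10) in turn:

$$\begin{aligned}
t\,u^\top\mathbb EW&\le\gamma+\mathbb E[z_2(C)-z_2(C-tu)]\\
&\le\gamma+\delta(2M+t)\omega(t)+\mathbb E[z_1(C)-z_1(C-tu)]\\
&=\gamma+\delta(2M+t)\omega(t)+\int_0^t\mathbb E\,u^\top w_1(C-su)\,ds\\
&\le\gamma+\delta(2M+t)\omega(t)+t\,u^\top\mathbb Ew_1(C)+tD_1\omega(t).
\end{aligned}$$

Subtract $t\,u^\top\mathbb Ew_1(C)$, divide by $t$, and maximize over $u$. ∎

### Proof of Lemma 2

Drop the subscript $S$. For fixed $c,c'$, put $e=w(c')-w(c)$ and $\gamma(c,c')=c^\top e$. Optimality of $w(c)$ and $w(c')$ gives

$$0\le\gamma(c,c')\le(c-c')^\top e\le\|c-c'\|\,\|e\|\le D\|c-c'\|.\tag{12}$$

Since $\gamma=\mathbb E\gamma(C_1,C_2)$, this proves $\gamma\le D\eta_1$.

**Step 1 (Comparison with a Gaussian displacement).** Let $Z$ be a standard Gaussian vector independent of the costs. Fix $r>0$ and put $s=\sqrt{2\pi}\,r$. By Jensen's inequality,

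$$F(c):=z(c)-\mathbb Ez(c+sZ)\ge0.$$

We claim that

$$\gamma(c,c')\le2F(c)\qquad\text{whenever }\|c-c'\|\le r.\tag{13}$$

This is clear if $e=0$. Otherwise, evaluate the cost $c+sZ$ at the feasible point $w(c)+e\,\mathbf 1\{Z^\top e<0\}$. This gives

$$\mathbb Ez(c+sZ)\le z(c)+\frac{\gamma(c,c')}2-\frac{s\|e\|}{\sqrt{2\pi}}=z(c)+\frac{\gamma(c,c')}2-r\|e\|.$$

By (12), $r\|e\|\ge\gamma(c,c')$, and (13) follows.

**Step 2 (The mean of $F$).** For $a>0$, let $V_a=\mathbb E[Z\mid C_1+aZ]$. Fix $w_0\in S$. By (9) and $\mathbb EZ=0$,

$$\mathbb EF(C_1)=\int_0^s\mathbb E\big[Z^\top\big(w_0-w(C_1+aZ)\big)\big]\,da\le D\int_0^s\mathbb E\|V_a\|\,da.$$

For a unit vector $u$, write $Z=\zeta u+Z^\perp$, where $\zeta=u^\top Z$. Write $\operatorname{sign}(u^\top V_a)=\varphi(C_1+aZ)$ with $|\varphi|\le1$. The variable $\zeta$ is centered and independent of $C_1+aZ^\perp$. Applying (10) conditionally on $Z$, we obtain

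$$\mathbb E|u^\top V_a|=\mathbb E\Big[\zeta\big(\varphi(C_1+aZ)-\varphi(C_1+aZ^\perp)\big)\Big]\le2\,\mathbb E\big[|\zeta|\,\omega(a|\zeta|)\big]\le\frac{2a}\sigma.$$

Let $G$ be another independent standard Gaussian vector. Then

$$\mathbb E\|V_a\|=\sqrt{\frac\pi2}\;\mathbb E|G^\top V_a|\le\sqrt{\frac\pi2}\;\frac{2a}\sigma\,\mathbb E\|G\|\le\frac{\sqrt{2\pi d}\;a}\sigma.$$

Integrating over $a$ yields

$$2\,\mathbb EF(C_1)\le(2\pi)^{3/2}\sqrt d\,Dr^2/\sigma\le16\sqrt d\,Dr^2/\sigma.$$

**Step 3 (Large displacements).** We may assume $\epsilon:=\eta_p/\sigma>0$. Use (13) when $\|C_1-C_2\|\le r$ and (12) otherwise. For $p<\infty$, this gives

$$\gamma\le16\sqrt d\,Dr^2/\sigma+D\,\eta_p^p\,r^{1-p}.$$

With $r=\sigma\,\epsilon^{p/(p+1)}d^{-1/(2(p+1))}$, the right side equals

$$17D\sigma\,d^{\frac{p-1}{2(p+1)}}\epsilon^{\frac{2p}{p+1}}.$$

For $p=\infty$, take $r=\eta_\infty$, so that the second term is absent. Combining this with $\gamma\le D\eta_1\le D\sigma\epsilon$ proves the lemma. ∎

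### Proof of Theorem 1

The first inequality follows by taking expectations in (2). The bound $\delta+D_{\min}$ follows from (3).

For (i), apply Lemma 1 with $C=C_1$ and $W=w_2(C_2)$, using $\gamma\le D_2\eta_1$.

For (ii) with $\sigma>0$, inequalities (4) and (5) and Lemma 2 give

$$\|\bar w_1-\bar w_2\|\le\|\bar w_1-\mathbb Ew_2(C_1)\|+\|\mathbb Ew_2(C_1)-\bar w_2\|\le\frac{2\delta M}\sigma+2\sqrt{17}\,D_2\,\Phi_{p,d}\Big(\frac{\eta_p}\sigma\Big).$$

Finally, $2\sqrt{17}<9$. ∎

### Proof of Proposition 1

Let $e=w_2(c_2)-w_1(c_1)$. Then

$$c_1^\top e=\big[c_1^\top w_2(c_2)-z_2(c_1)\big]+\big[z_2(c_1)-z_1(c_1)\big].$$

By (12), $|c_1^\top e|\le D_2\|c_1-c_2\|+\delta\|c_1\|$. Write $\hat c=(\hat c-\lambda c_1)+\lambda c_1$, and apply (2) and (3) to obtain the inequality.

Choosing $\lambda c_1$ to be the projection of $\hat c$ onto $\mathbb Rc_1$ bounds the limit from above. For the lower bound, suppose that $\hat c\notin\mathbb Rc_1$, and let $u$ be the unit vector along $\hat c-\lambda c_1$. Give both clients the segment $[0,Du]$, with an oracle that returns $0$ at $c_1$. Let $c_2$ be $c_1-tu$, rescaled to have norm $\|c_1\|$. Its minimizer is $Du$ for every $t>0$. By (2), the discrepancy tends to $2D\,\hat c^\top u=2D\operatorname{dist}(\hat c,\mathbb Rc_1)$ as $t\to0$. ∎

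### Proof of Lemma 3

Choose a polytope $K_0$ with $1/2-1/n\le\xi_{K_0}\le1/2$ on the unit sphere. For a uniform unit vector $v_1$ and a fixed unit vector $\theta$, let $q(t)=\mathbb P(v_1^\top\theta>t)$. Then $q(1/2)>0$. With $b=8/n$, we claim that

$$q(1/2+b)\le e^{-2}q(1/2).$$

For $n\le16$, the left side is zero. For $n>16$, the density of $v_1^\top\theta$ is proportional to $(1-t^2)_+^{(n-3)/2}$. Also, $1-(t+b)^2\le(1-b)(1-t^2)$ for $t\in[1/2,1]$. The claim follows because $b(n-3)/2\ge2$.

Let $K_1$ be the convex hull of $\lceil1/q(1/2)\rceil\le2/q(1/2)$ independent uniform unit vectors. For each unit vector $\theta$, independence and a union bound give

$$\mathbb P\big(1/2<\xi_{K_1}(\theta)\le1/2+8/n\big)\ge1-e^{-1}-2e^{-2}>1/3.$$

By Fubini's theorem, some realization of $K_1$ has $0\le\psi\le9/n$ on at least a third of the sphere. Property (a) follows by homogeneity.

For (b), let $v(u)$ be the first vertex of $K_1$ attaining $\xi_{K_1}(u)$. Adding $r\,v(u)$ to $u$ raises $\xi_{K_1}$ by at least $r$ and raises $\xi_{K_0}$ by at most $r/2$. ∎

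### Proof of Theorem 2

For an admissible pair, $\mathbb ET\le D\eta+2\delta M+2\delta B$. Also, $\delta\le\Gamma^\star$ and $\Gamma\le9\Gamma^\star$. The upper bound follows from Theorem 1.

For the lower bound, $\gtrsim$ hides positive universal constants. Rescale the sets, and separately the costs and predictions, so that $D=5$ and $\sigma=1/2$. Put $n=d-2$ and $\mu=M/4$, so that $\mu\ge2\sqrt d$. Write $\mathbb R^d=\mathbb R\times\mathbb R\times\mathbb R^n$, with first two basis vectors $e_0,e_1$.

**Step 1 (The reference cost).** Let $\Lambda$, $Y$ and $U$ be independent and uniform on $[1,2]$, on $[0,1]$, and on the centered ball of radius $\sqrt n$, respectively. Set

$$C_1=(\mu\Lambda,\,-Y,\,-U).$$

Let $\operatorname{vol}_n$ be the volume of the unit ball in $\mathbb R^n$. Integrating along chords parallel to $v'$ shows that translation by $v'$ changes the law of $U$ in total variation by at most

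$$\frac{\|v'\|\operatorname{vol}_{n-1}}{\sqrt n\,\operatorname{vol}_n}\le\|v'\|.$$

Here we used the standard bound $\operatorname{vol}_{n-1}/\operatorname{vol}_n\le\sqrt{(n+1)/(2\pi)}$. Thus translation by $v=(v_0,v_1,v')$ changes the law of $C_1$ by at most $|v_0|+|v_1|+\|v'\|\le2\|v\|$. Hence $C_1$ has noise level $1/2$.

Every cost $(c_0,c_1,c')$ used below satisfies $\mu\le c_0\le3\mu$ and $\|(c_1,c')\|\le\sqrt d+1\le\mu$. Its norm therefore lies in $[M/4,M]$, and it belongs to the convex cone

$$\mathcal N=\{(v_0,v_1,v'):\|(v_1,v')\|\le v_0\}.$$

**Step 2 (Reduction to mean decisions).** In Steps 3 and 4 we take

$$S_i=\operatorname{conv}\big(Q_i\cup\{4e_0\}\big),\qquad Q_i\subset[0,1]\times[0,1]\times\{\|w'\|\le1\},$$

where $Q_i$ is a polytope. These sets have diameter at most $\sqrt{21}<5$.

For nonzero $v\in\mathcal N$ and $w\in Q_i$, we have $v^\top w\le(1+\sqrt2)v_0<4v_0$. So $4e_0$ maximizes $v^\top w$ over $S_i$, and all minimizers lie in $Q_i$. Consequently,

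$$L_i(-v)=L_i(0)+2v^\top(4e_0-\bar w_i)\qquad(v\in\mathcal N).\tag{14}$$

Put $\beta=|e_1^\top(\bar w_2-\bar w_1)|$. By (14), the values of $L_1-L_2$ at the two predictions $-\frac B2(e_0\pm e_1)$ differ by $2B\beta$. Hence

$$\sup_{\|\hat c\|\le B}|L_1(\hat c)-L_2(\hat c)|\ge B\beta.\tag{15}$$

For use in Theorem 3, we will also verify

$$|e_0^\top(\bar w_2-\bar w_1)|\le\beta.\tag{16}$$

**Step 3 (Feasible-set shift).** Let $C_2=C_1$ and $b=\min\{\delta,1/(2\mu)\}$. Take the segments $Q_1=[0,e_1]$ and $Q_2=[0,e_1+be_0]$, so that $d_H(S_1,S_2)\le\delta$.

Almost surely, client 1 chooses $e_1$. Client 2 chooses $0$ if $Y<b\mu\Lambda$, and $e_1+be_0$ otherwise. Therefore

$$\beta=\tfrac32b\mu\gtrsim\min\{D,\delta M/\sigma\}.$$

The $e_0$ coordinates of the means differ by at most $b\le\beta$, which gives (16).

**Step 4 (Objective shift).** Assume $\eta>0$, since otherwise this step is not needed. Set

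$$\eta'=\min\{\eta,1\},\qquad J=\big\lfloor\min\{n^{1/4},(\eta')^{-1/2}\}\big\rfloor\ge1,\qquad r=(\eta')^{\frac p{p+1}}J^{-\frac2{p+1}}.$$

These choices give

$$J^2r=(J^2\eta')^{\frac p{p+1}}\le1,\qquad r\,(J^2r)^{1/p}=\eta',\qquad Jr\ge\tfrac12\Phi_{p,n}(\eta').\tag{17}$$

Take $K_0,K_1,\psi$ and $v(\cdot)$ from Lemma 3. Let $Q_1=Q_2$ be the convex hull of the layers

$$\Big\{\Big(\frac{k^2}{2\mu J^2},\ \frac kJ\Big)\Big\}\times\frac1{36}K_{k\bmod2},\qquad k=0,1,\dots,J.$$

The minimum of $C_1^\top w$ over layer $k$ is

$$\frac{\Lambda k^2}{2J^2}-\frac{Yk}J-\frac1{36}\,\xi_{K_{k\bmod2}}(U).$$

Multiply by $J^2/\Lambda$. Up to terms independent of $k$, the result is

$$\tfrac12(k-y)^2-\tau\,\mathbf 1\{k\text{ odd}\},\qquad y=\frac{JY}\Lambda,\quad\tau=\frac{J^2\psi(U)}{36\Lambda}.$$

Suppose that $k<y<k+1$ for an even $k\in\{0,\dots,J-1\}$. Then $k$ is the unique best even layer, and $k+1$ is the unique best odd layer. All minimizers lie in layer $k$ if $y<k+\frac12-\tau$, and in layer $k+1$ if $y>k+\frac12-\tau$.

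Put $h=J^2r/144$. Let $A$ be the event that $0\le\psi(U)\le9/\sqrt n$ and

$$y\in\big(k+\tfrac12-\tau-h,\ k+\tfrac12-\tau\big)\quad\text{for some even }k\in\{0,\dots,J-1\}.\tag{18}$$

The condition on $\psi(U)$ gives $0\le\tau\le1/4$. The interval in (18) then lies in $(k,k+\frac12)$.

Define $C_2$ by replacing $U$ with $U+r\,v(U)$ on $A$, and let $C_2=C_1$ off $A$. Both clients use the same oracle. On $A$, Lemma 3(b) and $\Lambda\le2$ show that the replacement raises $\tau$ by at least $h$. Client 1 thus chooses layer $k$, and client 2 chooses layer $k+1$. The $e_1$ coordinate increases by $1/J$, and the $e_0$ coordinate increases by at most $1/(\mu J)$. Hence $\beta=\mathbb P(A)/J$, and (16) holds.

To estimate $\mathbb P(A)$, condition on $(\Lambda,U)$ with $0\le\psi(U)\le9/\sqrt n$. Then $y$ is uniform on $[0,J/\Lambda]\supset[0,J/2]$, with density between $1/J$ and $2/J$. There are at most $J$ intervals in (18), and at least $\lceil J/4\rceil$ of them lie in $[0,J/2]$. Lemma 3(a) gives

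$$h/12\le\mathbb P(A)\le2h\le J^2r.$$

By (17), the objective shift satisfies $\eta_p\le r(J^2r)^{1/p}\le\eta$, so the pair is admissible. Since $n\ge d/3$,

$$\beta\ge\frac{Jr}{1728}\gtrsim D\min\{1,\Phi_{p,d}(\eta/\sigma)\}.$$

One of the pairs in Steps 3 and 4 therefore has $\beta\gtrsim\Gamma^\star$. By (15), its discrepancy is $\gtrsim B\Gamma^\star$.

**Step 5 (The remaining terms).** Take $S_1=[0,De_0]$ and $\hat c=0$, so that $\ell_{S_1}(0,c)=D|c_0|$.

- With $S_2=S_1$ and $C_2=C_1+(\eta/4)e_0$, the discrepancy is $D\eta/4$.
- With $S_2=[0,(D-\delta)e_0]$ and $C_2=C_1$, it is $3\delta M/8$.

Both pairs are admissible. The supremum is at least the average of the three lower bounds, which completes the proof. ∎

### Proof of Proposition 2

Let $\nu$ be the law of $C/\|C\|$. Define $V=\sup_f\|\mathbb E\nabla f(C)\|$, where $f$ ranges over positively 1-homogeneous functions that are smooth away from the origin and satisfy $|f|\le1$ on the sphere. We show that all three constants equal $V$.

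**Step 1 (Finiteness of $V$).** A finite measure $\nu$ on the sphere has a density of bounded variation exactly when $\int\operatorname{div}X\,d\nu$ is bounded over smooth tangent fields with $\|X\|\le1$. This is the standard distributional characterization, applied in charts (Ambrosio, Fusco and Pallara, 2000, Chapter 3).

At a point $\theta$ of the sphere, $\nabla f=f\theta+\nabla_{\rm tan}f$. Also, $\operatorname{div}X=\sum_{k=1}^d(\nabla_{\rm tan}X_k)_k$, where the $X_k$ are the ambient coordinates of $X$. Hence $|\int\operatorname{div}X\,d\nu|\le d(V+1)$.

Conversely, for a unit vector $u$,

$$u^\top\nabla f=\operatorname{div}\big(f\cdot(u-(u^\top\theta)\theta)\big)+d\,f\,u^\top\theta.$$

Thus $V<\infty$ if and only if $\nu$ has a density of bounded variation.

**Step 2 (Each constant is at least $V$).** Fix $f$ as above. For small $\epsilon>0$, both functions $u\mapsto\frac\rho2\|u\|\mp\epsilon f(-u)$ have positive definite tangential Hessians on the sphere. They are therefore the support functions of sets $S$ and $S'$ whose sum is the centered ball $B_\rho$ of radius $\rho$. It follows that $S=\bigcap_{y\in S'}(B_\rho-y)$ is $\rho$-strongly convex, as is $B_{\rho/2}$. Moreover,

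$$d_H(S,B_{\rho/2})\le\epsilon,\qquad w_S(c)-w_{B_{\rho/2}}(c)=\epsilon\nabla f(c)\quad(c\ne0).$$

This gives the lower bound for strongly convex sets, and hence for all compact convex sets.

If sets converge in Hausdorff distance and the limit has a unique minimizer for $c$, then their minimizers converge to it. Approximating $S$ and $B_{\rho/2}$ by polytopes and using dominated convergence gives the lower bound for polytopes.

**Step 3 (Each constant is at most $V$).** Assume $V<\infty$. For sets whose support functions are smooth away from the origin, the bound follows by applying the definition of $V$ to $z_S-z_{S'}$. Such sets are dense among compact convex sets (Schneider, 2013, Section 3.4).

By Step 1, $\nu$ is absolutely continuous. Every $z_S$ is homogeneous and differentiable almost everywhere, so every feasible set has a unique minimizer for $C$ almost surely. The limiting argument of Step 2 extends the bound to all sets and oracles. ∎

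### Proof of Theorem 3

Subtracting the loss of the zero prediction does not affect excess risks. Write $\tilde L_i(\hat c)=L_i(\hat c)-L_i(0)$ and $\tilde R_i(g)=R_i(g)-R_i(0)$.

**Step 1 (Centered discrepancy).** In the setting of Theorem 1(ii), we claim that

$$|\tilde L_1(\hat c)-\tilde L_2(\hat c)|\le6\|\hat c\|\,\Gamma.\tag{19}$$

We have $\tilde L_i(\hat c)=2\hat c^\top\bar w_i-\mathbb Eq_i(C_i)$, where, by (9),

$$q_i(c)=z_i(2\hat c-c)-z_i(-c)=2\int_0^1\hat c^\top w_i(2s\hat c-c)\,ds.$$

The terms $2\hat c^\top\bar w_i$ differ by at most $2\|\hat c\|\Gamma$. By (3), the terms $\mathbb Eq_i(C_i)$ differ by at most $2\|\hat c\|(\delta+D_{\min})$. This settles the case $\sigma=0$.

Now let $\sigma>0$. The vectors $2s\hat c-C_1$ and $2s\hat c-C_2$ have objective shift $\eta_p$, and the first has noise level $\sigma$. Apply Theorem 1(ii) to them with both sets equal to $S_2$, in which case the bound does not involve $M$. Integrating over $s$ gives

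$$|\mathbb Eq_2(C_1)-\mathbb Eq_2(C_2)|\le2\|\hat c\|\cdot9D_2\,\Phi_{p,d}(\eta_p/\sigma).$$

Next, $\omega(t)=1$ for $t>2M$, so $\sigma\le2M$. Apply (11) to $-C_1$ with $v=2\hat c$, using $\omega(t)\le\min\{1,t/\sigma\}$:

$$|\mathbb Eq_1(C_1)-\mathbb Eq_2(C_1)|\le2\|\hat c\|\,\delta\Big(\frac{2M}\sigma+1\Big)\le2\|\hat c\|\cdot\frac{4\delta M}\sigma.$$

Altogether, the terms $\mathbb Eq_i(C_i)$ differ by at most $4\|\hat c\|\Gamma$. This proves (19).

**Step 2 (Covariates).** The loss $\ell_{S_i}$ is convex in the prediction with subgradients in $2(S_i-S_i)$, so it is $2D_i$-Lipschitz. Replacing $g(X_i)$ by $g(X_j)$ in $\tilde R_i(g)$ thus changes it by at most $2D_i\chi_{ij}$.

After this replacement, condition on $X_j$ and apply (19) with $\hat c=g(X_j)$. The quantity $\Gamma$ is concave and nondecreasing in $\eta_p$. The mean of the conditional objective shift is at most the unconditional one. Jensen's inequality therefore gives

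$$\sup_{g\in\mathcal H}|\tilde R_i(g)-\tilde R_j(g)|\le6B\,\Gamma_{ij}+2D_i\chi_{ij}.$$

**Step 3 (The ERM comparison).** For every $g\in\mathcal H$, empirical optimality gives $R_{\rm mix}(\hat g^{\rm fed})-R_{\rm mix}(g)\le2\varepsilon_{\rm mix}$. Hence

$$R_j(\hat g^{\rm fed})-R_j(g)\le2\varepsilon_{\rm mix}+2\sum_{i\ne j}\alpha_i\sup_{g'\in\mathcal H}|\tilde R_i(g')-\tilde R_j(g')|.$$

Together with Step 2, this proves (i).

**Step 4 (The lower bound).** We may assume $\Gamma^\star>0$. In the normalization used for Theorem 2, take the pair that satisfies (14), (16) and $\beta\gtrsim\Gamma^\star$. Put

$$a_i=4e_0-\bar w_i,\qquad a=\frac{a_1+a_2}2,\qquad u=e_1-\frac{e_1^\top a}{e_0^\top a}\,e_0.$$

Since $e_0^\top a\ge3$ and $|e_1^\top a|\le1$, we have $|e_0^\top u|\le1/3$. Also, $u^\top a=0$. By (16),

$$|u^\top a_1|=\tfrac12\,|u^\top(\bar w_2-\bar w_1)|\ge\beta/3.$$

The vectors $v_\pm=\frac B2e_0\pm\frac B4u$ lie in $\mathcal N$ and have norm at most $B$. By (14), the constant predictors $-v_+$ and $-v_-$ have equal mixture risk. Their risks for client 1 differ by $B|u^\top a_1|\ge B\beta/3$.

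Multiply the predictor that is worse for client 1 by $1-t$, for a small $t>0$. Since $v_\pm^\top a>0$, this strictly lowers its mixture risk. For small enough $t$, it remains worse for client 1 by at least $B\beta/4$.

Let $\mathcal H$ consist of this predictor and the other one. By the law of large numbers, federated ERM selects the worse predictor with probability tending to one. Its excess risk for client 1 is at least $B\beta/4\gtrsim B\Gamma^\star$, which proves (ii). ∎
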